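\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{Quadratic termination for the gradient method with linear constraints and piecewise quadratic objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Dai and Liu obtained three-dimensional quadratic termination for the gradient method with a stepsize computed from earlier stepsizes and gradient norms. Their theorem, like the known results in higher dimensions, concerns a single quadratic without constraints. In this paper, we show that a stepsize computed from the same kind of scalars and a ratio test makes the gradient projection method terminate at a stationary point of every quadratic program that is bounded below. The dimension is arbitrary, and neither convexity nor nondegeneracy is assumed. The same holds for the gradient and proximal gradient methods on a class of piecewise quadratic problems that includes Huber regression, support vector machines and the lasso. For strongly convex problems, the number of steps has a bound that is independent of the starting point, the linear term, the right-hand sides of the constraints and the weights of the nonsmooth terms. As an application, we obtain a Barzilai--Borwein method that terminates on all these problems without the Hessian, exact line searches or a Lipschitz constant.
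\end{abstract}

\section{Introduction}\label{intro}
The gradient method for minimizing a smooth function $f:\R^n\to\R$ generates the iterates
\begin{equation}\label{eqgd}
x_{k+1}=x_k-\alpha_kg_k,
\end{equation}
where $g_k=\nabla f(x_k)$ and $\alpha_k>0$. Constraints and nonsmooth terms are described by a convex function $h$, and the iteration for minimizing $f+h$ is
\begin{equation}\label{eqpg}
x_{k+1}=\prox_{\alpha_kh}(x_k-\alpha_kg_k),\qquad
\prox_{\alpha h}(z)=\arg\min_x\Big\{h(x)+\frac{\|x-z\|^2}{2\alpha}\Big\}.
\end{equation}
This is \eqref{eqgd} when $h=0$, and it is the gradient projection method when $h$ is the indicator function of a convex set. A stepsize rule has quadratic termination if it solves quadratic problems exactly in finitely many steps. For \eqref{eqgd}, the reciprocals of the eigenvalues of the Hessian achieve this \cite{lai}, and the task is to obtain them from the iteration itself.

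Yuan \cite{yuan} did so in two dimensions by means of exact line searches. Huang, Dai and Liu \cite{hdl2} removed the line searches by working with the stepsizes of Barzilai and Borwein (BB) \cite{bb}, the longer of which is
\begin{equation}\label{eqbb}
\alpha_k^{BB1}=\frac{s_{k-1}\tr s_{k-1}}{s_{k-1}\tr y_{k-1}},\qquad s_{k-1}=x_k-x_{k-1},\quad y_{k-1}=g_k-g_{k-1}.
\end{equation}
In \cite{hdl3} they proved termination in three dimensions. Their stepsize is the reciprocal of the largest eigenvalue of a $3\times3$ matrix, which for the BB method is formed from stepsizes and gradient norms. They ended by asking whether higher-dimensional quadratic models can help in the design of gradient methods for constrained optimization.

More is known for a single unconstrained quadratic. Xie, Liu, Sun and Yuan \cite{xlsy} obtained three-dimensional termination in five steps with exact line searches. Fletcher's limited memory steepest descent method \cite{fletcher} terminates in dimension $n$ when its memory is $n$; see \cite[Section 1]{xlsy} and \cite[Remark 2.3]{gu}. The Ritz values that it uses can be recovered from scalars, as shown by Zhou, Gu and Yuan \cite[Section 2.2]{zgy}. All these results rest on the identity $g_{k+1}=(I-\alpha_kA)g_k$ with one fixed matrix $A$, which fails as soon as a projection intervenes.

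For quadratic programs, the finite methods in \cite{mt,dostal} supplement gradient steps with conjugate gradient steps inside faces. Gradient projection itself terminates under a weak sharpness condition \cite{bf}, which fails if the objective grows only quadratically along a feasible direction. It also identifies the optimal face when the solution is nondegenerate \cite{cm}; see \cite{lfp} for \eqref{eqpg}. Crisci, Porta, Ruggiero and Zanni \cite{cprz} switch from BB stepsizes to Ritz values when the active set is stable, and this is the closest algorithmic precedent for our method. However, the identification theorems do not cover degenerate solutions, and the time that they require is unbounded near degeneracy.

In this paper, we establish termination of \eqref{eqpg} for the problem
\begin{equation}\label{eqpro}
\min_{x\in\R^n}~F(x)=f(x)+h(x),
\end{equation}
where
\[
f(x)=\frac12x\tr Ax-b\tr x+\frac12\sum_{i=1}^m\omega_i\max\{t_i(x),0\}^2,\qquad
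h(x)=\sum_{i=1}^m\ \sup_{\ell_i^-\le\zeta\le\ell_i^+}\zeta\,t_i(x).
\]
Here $A$ is symmetric, $\omega_i\in\R$, and $t_i(x)=a_i\tr x-c_i$, where $a_i\tr$ is the $i$th row of a matrix $B$. The \emph{slopes} $\ell_i^-\in\R\cup\{-\infty\}$ and $\ell_i^+\in\R\cup\{+\infty\}$ satisfy $\ell_i^-\le\ell_i^+$. The choice $(\ell_i^-,\ell_i^+)=(0,+\infty)$ imposes the constraint $a_i\tr x\le c_i$, so \eqref{eqpro} contains all quadratic programs. Finite slopes give absolute values and hinge losses. With zero slopes we have $h=0$, and \eqref{eqpro} covers the gradient method \eqref{eqgd} for the Huber and squared hinge losses. The setting of \cite{hdl3} is $m=0$, $n=3$ and $A\succ0$.

We derive a stepsize \eqref{eqnew} that is combined with an arbitrary sequence of base stepsizes. Our main result, Theorem \ref{thmain}, shows that with short base stepsizes the resulting method stops at an exact stationary point whenever $F$ is bounded below. If $f$ is strongly convex, the number of steps has a bound that is independent of $x_1$, $b$, $c$ and the slopes. In particular, the bound does not deteriorate near degenerate problems. We know of no earlier stepsize rule for which gradient projection terminates on all strictly convex quadratic programs, even with bound constraints only. Exact arithmetic is assumed throughout, including the computation of eigenvalues of tridiagonal matrices.

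The rest of the paper has three parts. Section \ref{sec2} presents the mechanism, the new stepsize and the termination theorem. Section \ref{secbb} applies them to the BB method. Section \ref{secend} discusses the limits of the results.

\section{A mechanism and a new stepsize for the proximal gradient method}\label{sec2}
The mechanism combines two facts. First, every sufficiently long sequence of suitable steps stays for many consecutive iterations in one quadratic piece of $F$. Second, the new stepsize prevents such a stay in any strictly convex piece. We begin with notation.

The gradient of $f$ is Lipschitz continuous with the constant
\[
L=\max_{S\subset\{1,\ldots,m\}}\Big\|A+\sum_{i\in S}\omega_ia_ia_i\tr\Big\|,
\]
which is $\|A\|$ for a quadratic program. The \emph{pattern} $\sigma(x)\in\{-,0,+\}^m$ is the vector of signs of $t_1(x),\ldots,t_m(x)$. For a quadratic program it records the active set. Given a pattern $\sigma$, let
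\begin{align*}
C_\sigma&=\{x:\ \sigma_i(x)\in\{0,\sigma_i\}\ \text{for all } i\},\\
V_\sigma&=\{z:\ a_i\tr z=0\ \text{whenever }\sigma_i=0\},\\
\Xi_\sigma&=\{\xi\in\R^m:\ \ell_i^-\le\xi^{(i)}\le\ell_i^+\ \text{for all }i,\ \ \xi^{(i)}=\ell_i^{\sigma_i}\ \text{whenever }\sigma_i\ne0\}.
\end{align*}
By the sum rule for polyhedral functions \cite[Theorem 23.8]{rock}, $\partial h(x)=B\tr\Xi_{\sigma(x)}$ for $x\in\dom h$. Hence $x_+=\prox_{\alpha h}(x-\alpha\nabla f(x))$ if and only if
\begin{equation}\label{eqopt}
x_+=x-\alpha\big(\nabla f(x)+B\tr\xi\big)\quad\text{for some multiplier }\xi\in\Xi_{\sigma(x_+)}.
\end{equation}
Let $P_\sigma$ be the orthogonal projector onto $V_\sigma$, and put
\[
A_\sigma=A+\sum_{i:\,\sigma_i=+}\omega_ia_ia_i\tr,\qquad H_\sigma=P_\sigma A_\sigma P_\sigma .
\]
For $x\in C_\sigma$, the \emph{reduced gradient} $G_\sigma(x)=P_\sigma(\nabla f(x)+B\tr\xi)$ does not depend on the choice of $\xi\in\Xi_\sigma$. Since $\nabla f$ is affine on $C_\sigma$ with matrix $A_\sigma$,
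\begin{equation}\label{eqred}
G_\sigma(x')-G_\sigma(x)=H_\sigma(x'-x),\qquad x,x'\in C_\sigma .
\end{equation}
We say that an eigenvalue of a symmetric matrix is \emph{present} in a vector if the vector has a nonzero component in the corresponding eigenspace.

\subsection{A mechanism for achieving piecewise quadratic termination}\label{secmech}
Fix numbers $0<\tau_-\le\tau_+\le\bar\alpha$ with $\tau_+L<1$.

\begin{definition}
Let $x\in\dom h$, $\sigma=\sigma(x)$ and $\alpha>0$. The step $x_+=\prox_{\alpha h}(x-\alpha\nabla f(x))$ is \emph{short} if $\alpha\le\tau_+$. It is \emph{spectral} if $x_+=x-\alpha G_\sigma(x)\in C_\sigma$ and no eigenvalue of $H_\sigma$ larger than $1/\alpha$ is present in $G_\sigma(x)$. An \emph{admissible path} is a finite sequence of points joined by short or spectral steps with stepsizes in $[\tau_-,\bar\alpha]$.
\end{definition}

We need three elementary lemmas.

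\begin{lemma}\label{lmdesc}
A short or spectral step satisfies $F(x_+)\le F(x)-\|x_+-x\|^2/(2\alpha)$.
\end{lemma}
\begin{proof}
Let $s=x_+-x$ and $g=\nabla f(x)$. Then $f(x_+)-f(x)\le g\tr s+\|s\|^2/(2\alpha)$. For a short step this follows from $\alpha L<1$, and for a spectral step from $s\tr A_\sigma s=s\tr H_\sigma s\le\|s\|^2/\alpha$. By \eqref{eqopt} and the convexity of $h$, we have $h(x_+)-h(x)\le\xi\tr Bs=-g\tr s-\|s\|^2/\alpha$. Adding the two inequalities proves the lemma.
\end{proof}

The second lemma controls the multipliers without any constraint qualification.

\begin{lemma}\label{lmmult}
There is $\gamma>0$, depending only on $B$, such that for all $x,x'$, all $\xi\in\Xi_{\sigma(x)}$ and all $\xi'\in\Xi_{\sigma(x')}$,
\[
|\xi^{(i)}-\xi'^{(i)}|\le\gamma\|B\tr(\xi-\xi')\|\qquad\text{whenever }\sigma_i(x)\ne\sigma_i(x').
\]
\end{lemma}
\begin{proof}
For each of the finitely many sign vectors attained by $Bz$, $z\in\R^n$, fix a representative $z$ with $\|z\|\le1$. Choose $\gamma$ so that every nonzero $|a_l\tr z|$, over all rows and all representatives, is at least $1/\gamma$.

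Let $z$ represent the sign vector of $B(x-x')$. If $a_l\tr z>0$, then $t_l(x)>t_l(x')$, so $t_l(x)>0$ or $t_l(x')<0$. In both cases $\xi^{(l)}\ge\xi'^{(l)}$. The case $a_l\tr z<0$ is symmetric. Thus $(\xi^{(l)}-\xi'^{(l)})a_l\tr z\ge0$ for every $l$. If $\sigma_i(x)\ne\sigma_i(x')$, then $a_i\tr z\ne0$, and so
$|\xi^{(i)}-\xi'^{(i)}|/\gamma\le(\xi-\xi')\tr Bz\le\|B\tr(\xi-\xi')\|$.
\end{proof}

The third lemma is needed because a spectral step may shrink a vector by an arbitrarily large factor.

\begin{lemma}\label{lmgap}
Let $H$ be a symmetric matrix whose distinct eigenvalues differ by at least $\epsilon$, and let $\alpha>0$. Suppose that no eigenvalue larger than $1/\alpha$ is present in $z$ and that $z_+=(I-\alpha H)z\ne0$. Then $u=z/\|z\|$ and $u_+=z_+/\|z_+\|$ satisfy
\[
u\tr Hu-u_+\tr Hu_+\ge\frac\epsilon2\|u_+-u\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues present in $z$, let $w_i$ be the squared norms of the corresponding components, and put $\mu_i=1-\alpha\lambda_i\ge0$. Direct expansion gives
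\begin{align*}
\|z\|^2\|z_+\|^2\,(u\tr Hu-u_+\tr Hu_+)&=\sum_{i<l}w_iw_l(\lambda_l-\lambda_i)(\mu_i^2-\mu_l^2),\\
\|z\|^2\|z_+\|^2\,\big(1-(u\tr u_+)^2\big)&=\sum_{i<l}w_iw_l(\mu_i-\mu_l)^2 .
\end{align*}
For $i<l$ we have $\mu_i^2-\mu_l^2\ge(\mu_i-\mu_l)^2$. Moreover, $0\le u\tr u_+\le1$, so $1-(u\tr u_+)^2\ge1-u\tr u_+=\frac12\|u_+-u\|^2$.
\end{proof}

By the \emph{shape} of problem \eqref{eqpro} we mean $A$, $B$, $\omega$ and the information of which slopes are finite. By its \emph{data} we mean $b$, $c$ and the values of the finite slopes.

\begin{theorem}\label{thrun}
For every positive integer $M$ there is an integer $N$, depending only on $M$, $\tau_-$, $\tau_+$, $\bar\alpha$ and the shape, with the following property. For all data, every admissible path with at least $N$ points contains $M$ consecutive points with the same pattern.
\end{theorem}
\begin{proof}
We keep $M$, $\tau_\pm$ and $\bar\alpha$ fixed and use induction on the \emph{size} of the shape, defined as $n+m$ plus the number of finite slopes. If $n=0$ or $m=0$, the pattern is constant and $N=M$ will do.

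Call an admissible path \emph{restless} if no $M$ consecutive points of it have the same pattern. Suppose that the theorem holds for all smaller shapes, but that the given shape has arbitrarily long restless paths, possibly with different data. Below, $C$ and the constants in $O(\cdot)$ depend only on $M$, $\tau_\pm$, $\bar\alpha$ and the shape.

\medskip\noindent\emph{Step 1: reductions.}
In each of the following cases, a restless path $x_0,x_1,\ldots$ yields a restless path of the same length for a smaller shape.
\begin{itemize}
\item[(R1)] The sign $\sigma_i$ is constant and nonzero on the path. Near each point of the path, the $i$th terms of $f$ and $h$ add up to the same polynomial of degree at most two. We absorb it into $A$ and $b$ and delete row $i$. We also delete row $i$ if $\sigma_i\equiv0$ and $a_i=0$.
\item[(R2)] The slope $\ell_i^+$ is finite and $\sigma_i$ is never $+$, or $\ell_i^-$ is finite and $\sigma_i$ is never $-$. We make that slope infinite.
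\item[(R3)] We have $\sigma_i\equiv0$ and $a_i\ne0$. Let the columns of $U$ be an orthonormal basis of $a_i^\perp$. We pass to the points $z_k=U\tr(x_k-x_0)$ and the objective $F(x_0+Uz)$.
\item[(R4)] The matrix $A$ has an eigenvector $v$ with $Bv=0$. Let the columns of $U$ be an orthonormal basis of $v^\perp$. We pass to the points $z_k=U\tr x_k$ and the objective $F(Uz)$.
\end{itemize}
In (R1) and (R2), the relation \eqref{eqopt} remains valid, and $G_\sigma$ and $H_\sigma$ are unchanged along the path. In (R3) and (R4), the values $t_i$ are unchanged, the new rows are $a_i\tr U$, and the new gradient at $z_k$ is $U\tr g_k$. For the patterns on the path, the new matrices satisfy $P'_\sigma U\tr=U\tr P_\sigma$ and $H'_\sigma U\tr=U\tr H_\sigma$. In (R3) this holds because $V_\sigma\subset a_i^\perp$, and in (R4) because $P_\sigma v=v$ and $v$ is an eigenvector of $H_\sigma$. Multiplication by $U\tr$ therefore takes short and spectral steps to steps of the same type with the same stepsizes.

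No reduction increases $L$, and with $U$ and $v$ chosen once and for all, only finitely many new shapes arise. The induction hypothesis thus gives two facts.
\begin{itemize}
\item[(a)] No eigenvector of $A$ lies in the null space of $B$.
\item[(b)] There is $W$ such that, on any $W$ consecutive points of a restless path and for every $i$, the sign $\sigma_i$ is not constant, takes the value $+$ if $\ell_i^+$ is finite, and takes the value $-$ if $\ell_i^-$ is finite.
\end{itemize}
In particular, every row has a finite slope, since $\sigma_i\ne0$ at some point of $\dom h$.

Take $W$ consecutive points $x_k$ of a restless path and any multipliers $\xi_k\in\Xi_{\sigma(x_k)}$. For each of these points and each finite slope $\ell$ of row $i$,
\begin{equation}\label{eqstar}
|\xi_k^{(i)}-\ell|\le2\gamma\max_{k',k''}\|B\tr(\xi_{k'}-\xi_{k''})\|,
\end{equation}
where the maximum is over the $W$ points. Indeed, by (b) one of the points has $\xi_{k'}^{(i)}=\ell$. If $\sigma_i(x_k)\ne\sigma_i(x_{k'})$, we apply Lemma \ref{lmmult} once. Otherwise we apply it twice, through a point with a different value of $\sigma_i$. The values of the slopes play no role in this argument. Hence \eqref{eqstar} also holds for the same points when all finite slopes, in \eqref{eqstar} and in the definition of $\Xi_\sigma$, are replaced by zero. We denote the resulting multiplier sets by $\Xi^0_\sigma$.

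\medskip\noindent\emph{Step 2: the data can be made negligible.}
Let $x_0,\ldots,x_K$ be a restless path. Put $s_k=x_{k+1}-x_k$, and let $\xi_{k+1}$ be a multiplier of this step, so that
\begin{equation}\label{eqxi}
B\tr\xi_{k+1}=-g_k-s_k/\alpha_k .
\end{equation}
For $k\ge1$, define
\[
\Psi_k=\|g_k+B\tr\xi_k\|+\|Bx_k-c\|+\sum_{i=1}^m\sum_{\ell}|\xi_k^{(i)}-\ell|,
\]
where $\ell$ runs over the finite slopes of row $i$. For $0\le k\le K-W$, put $D_k=\|s_k\|+\cdots+\|s_{k+W-1}\|$. We claim that
\begin{equation}\label{eqpsi}
\Psi_{k+1}\le CD_k .
\end{equation}
By \eqref{eqxi}, the first term of $\Psi_{k+1}$ is at most $(L+1/\tau_-)\|s_k\|$. Each $\sigma_i$ changes on $x_{k+1},\ldots,x_{k+W}$, so $|t_i(x_{k+1})|\le\|a_i\|D_k$. By \eqref{eqxi} again, the vectors $B\tr\xi_{k+1},\ldots,B\tr\xi_{k+W}$ differ by $O(D_k)$, and \eqref{eqstar} bounds the last term. This proves \eqref{eqpsi}.

Let $\delta=\min_k\Psi_k=\Psi_{k_0}$. Lemma \ref{lmdesc} and \eqref{eqpsi} give
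\begin{equation}\label{eqdrop}
F(x_k)-F(x_{k+W})\ge\frac{D_k^2}{2\bar\alpha W}\ge\frac{\delta^2}{C}.
\end{equation}
Now move the origin to $x_{k_0}$, subtract $\xi_{k_0}^{(i)}$ from the slopes and multipliers of row $i$, and add $\xi_{k_0}\tr(Bx-c)$ to $f$. This changes only the data. It preserves the steps, the patterns and $\Psi_k$, and it preserves $F$ up to a constant. We then have $x_{k_0}=0$ and $\xi_{k_0}=0$, so $\prox_{\alpha h}(0)=0$ for all $\alpha$. Moreover, $\nabla f(0)$, $c$ and the finite slopes are $O(\delta)$, and hence so is $b$. With
\[
q(x)=\frac12x\tr Ax+\frac12\sum_{i=1}^m\omega_i\max\{a_i\tr x,0\}^2,
\]
we obtain, for $x\in\dom h$,
\begin{equation}\label{eqsmall}
\nabla f(x)=\nabla q(x)+O(\delta),\qquad h(x)=O\big(\delta(\|x\|+\delta)\big),\qquad F(x)=O\big((\|x\|+\delta)^2\big).
\end{equation}

Fix an integer $j\ge1$. The indices $k$ with $\|x_k\|\le j\delta$ lie in an interval whose length is bounded independently of the path. For $\delta>0$ this follows from \eqref{eqdrop}, \eqref{eqsmall} and the monotonicity of $F$. For $\delta=0$, the origin is a fixed point of every step, so these indices form a final segment of fewer than $M$ points. Since $K$ can be arbitrarily large, for every $j$ we obtain a restless subpath, relabelled $x_1,\ldots,x_j$, with normalized data as above and
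\begin{equation}\label{eqfar}
\|x_k\|>j\delta,\qquad k=1,\ldots,j .
\end{equation}

\medskip\noindent\emph{Step 3: passage to the limit.}
On these paths, $\|x_{k+1}\|\le\|x_k-\alpha_kg_k\|=O(\|x_k\|)$, because the proximal map is nonexpansive and fixes the origin. For $k\le j-W$ we thus have $D_k=O(\|x_k\|)$, and \eqref{eqpsi} gives $\xi_{k+1}=O(\|x_k\|)$. Let $j\to\infty$ along a diagonal subsequence such that, for every fixed $k$, the pattern of $x_k$ and the type of the $k$th step are eventually constant, $\alpha_k$ converges, and
\[
\frac{x_k}{\|x_k\|}\to u_k,\qquad\frac{\|x_{k+1}\|}{\|x_k\|}\to\rho_k,\qquad\frac{\xi_{k+1}}{\|x_k\|}\to\eta_k .
\]
We write $\beta_k\in[\tau_-,\bar\alpha]$ for the limit of $\alpha_k$ and put $\nu_k=B\tr\eta_k$. Then $0\le\rho_k\le C$ and $\eta_k\in\Xi^0_{\sigma(x_{k+1})}$. Furthermore,
\begin{equation}\label{eqlim}
u_k-\beta_k\nabla q(u_k)=\rho_ku_{k+1}+\beta_k\nu_k,\qquad\nu_k\tr u_{k+1}=0,\qquad\nu_k\tr u_k\le0 .
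\end{equation}
The first relation follows from \eqref{eqxi} and \eqref{eqsmall}. For the other two, note that
\begin{align*}
\xi_{k+1}\tr Bx_{k+1}&=h(x_{k+1})+\xi_{k+1}\tr c=O(\delta\|x_{k+1}\|+\delta\|x_k\|),\\
\xi_{k+1}\tr Bx_k&\le h(x_k)+\xi_{k+1}\tr c=O(\delta\|x_k\|).
\end{align*}
We divide these by $\|x_k\|\|x_{k+1}\|$ and $\|x_k\|^2$, respectively, and use \eqref{eqfar}.

Next we show that
\begin{equation}\label{eqray}
\|u_{k+1}-u_k\|^2\le C\big(q(u_k)-q(u_{k+1})\big)\qquad\text{for all }k\ge1 .
\end{equation}
Suppose first that the $k$th step is short. The function $\varphi(z)=\frac12\|z\|^2-\beta_kq(z)$ is strongly convex with modulus $1-\tau_+L$. By \eqref{eqlim},
\[
\nabla\varphi(u_k)\tr(u_{k+1}-u_k)=\rho_k(1-u_k\tr u_{k+1})-\beta_k\nu_k\tr u_k\ge0 .
\]
Therefore
\[
\beta_k\big(q(u_k)-q(u_{k+1})\big)=\varphi(u_{k+1})-\varphi(u_k)\ge\frac{1-\tau_+L}{2}\|u_{k+1}-u_k\|^2 .
\]

Suppose now that the step is spectral, and let $\sigma=\sigma(x_k)$. Here $\rho_k$ may vanish, so we argue before taking the limit. The equations $a_i\tr x_k=c_i$ for $\sigma_i=0$ give $(I-P_\sigma)x_k=O(\delta)$. Since $b$, $c$ and the finite slopes are $O(\delta)$, it follows that $G_\sigma(x_k)=H_\sigma x_k+O(\delta)$. Let $\Pi$ be the orthogonal projector onto the sum of the eigenspaces of $H_\sigma$ with eigenvalues at most $1/\alpha_k$. Then $(I-\Pi)G_\sigma(x_k)=0$, and hence
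\[
\|(I-\Pi)x_k\|\le\alpha_k\|(I-\Pi)H_\sigma x_k\|=O(\delta).
\]
With $z=\Pi x_k$ and $z_+=(I-\alpha_kH_\sigma)z$, we get $x_k=z+O(\delta)$ and $x_{k+1}=z_++O(\delta)$. By \eqref{eqfar}, $z$ and $z_+$ are nonzero for large $j$, and their directions tend to $u_k$ and $u_{k+1}$. Since $x_k,x_{k+1}\in C_\sigma$, for $u=u_k$ and $u=u_{k+1}$ the sign of $a_i\tr u$ belongs to $\{0,\sigma_i\}$, so that $2q(u)=u\tr H_\sigma u$. There are only finitely many matrices $H_\sigma$, so Lemma \ref{lmgap} applies with a common $\epsilon>0$. Letting $j\to\infty$ gives \eqref{eqray}.

\medskip\noindent\emph{Step 4: contradiction.}
The function $q$ is bounded on the unit sphere, so \eqref{eqray} implies $u_{k+1}-u_k\to0$ as $k\to\infty$. Put $w_k=u_k-\beta_k\nabla q(u_k)$ and
\[
r_k=\nabla q(u_k)-\big(u_k\tr\nabla q(u_k)\big)u_k .
\]
By \eqref{eqlim}, $\rho_k=u_{k+1}\tr w_k$, and therefore
\[
\beta_k(r_k+\nu_k)=\big(u_ku_k\tr-u_{k+1}u_{k+1}\tr\big)w_k\to0 .
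\]
As $r_k$ is a Lipschitz function of $u_k$, we conclude that $\nu_{k+1}-\nu_k\to0$. For fixed $k$ and large $j$, apply \eqref{eqstar} with zero slopes to the points $x_{k+1},\ldots,x_{k+W}$ of the $j$th path and the multipliers $\eta_k,\ldots,\eta_{k+W-1}$. Every row has a finite slope, so
\[
\|\eta_k\|_\infty\le2\gamma\max_{k\le k',k''<k+W}\|\nu_{k'}-\nu_{k''}\|\to0 .
\]
Hence $\nu_k\to0$ and $r_k\to0$.

Finally, by (b) and \eqref{eqfar}, the numbers $a_i\tr u_k,\ldots,a_i\tr u_{k+W-1}$ can be neither all positive nor all negative. Their differences tend to zero, so $Bu_k\to0$. Any accumulation point $v$ of $\{u_k\}$ is thus a unit vector with $Bv=0$ and $Av=\nabla q(v)=(v\tr Av)v$. This contradicts (a).
\end{proof}

The estimate \eqref{eqray} for short steps is the ascent argument of the generalized power method \cite{jnrs}. Following the direction of a gradient trajectory by a normalized objective value is also classical; see, for example, \cite{kmp}.

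\subsection{A new stepsize and the termination theorem}\label{secstep}
We first show how to obtain eigenvalues from scalars. Let $H$ be symmetric, let $d_1\ne0$, and let $d_{j+1}=(I-\alpha_jH)d_j$ with $\alpha_j>0$. We build vectors $z_j\in\R^j$ and the leading $j\times j$ blocks $T_j$ of a symmetric tridiagonal matrix $T$, starting from $z_1=\|d_1\|$. At stage $j$, the last diagonal entry of $T_j$ is determined by the first of the equations
\begin{equation}\label{eqrec1}
z_j\tr T_jz_j=d_j\tr Hd_j,\qquad\hat z_j=(I-\alpha_jT_j)z_j,\qquad\Delta_j=\|d_{j+1}\|^2-\|\hat z_j\|^2 .
\end{equation}
If $\Delta_j=0$, we say that the recurrence \emph{closes}. Otherwise we continue with
\begin{equation}\label{eqrec2}
T^{(j,j+1)}=-\frac{\sqrt{\Delta_j}}{\alpha_jz_j^{(j)}},\qquad z_{j+1}=\begin{pmatrix}\hat z_j\\ \sqrt{\Delta_j}\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lmrec}
The recurrence is well defined and closes at the first $j$ for which $d_1,\ldots,d_{j+1}$ are linearly dependent. The eigenvalues of $T_j$ are then the eigenvalues of $H$ present in $d_1$. Those present in $d_k$ are obtained by deleting $1/\alpha_1,\ldots,1/\alpha_{k-1}$ from this set.
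\end{lemma}
\begin{proof}
Suppose that $d_1,\ldots,d_j$ are independent, and let $Q_j=(v_1,\ldots,v_j)$ be their Gram--Schmidt basis. These vectors span the $j$th Krylov space of $H$ and $d_1$, so $Q_j\tr HQ_j$ is tridiagonal. We show by induction that $z_j=Q_j\tr d_j$ and $T_j=Q_j\tr HQ_j$.

The last entry of $z_j$ is positive. Thus the first equation in \eqref{eqrec1} has a unique solution, which is $v_j\tr Hv_j$. Then $\hat z_j=Q_j\tr d_{j+1}$, and $\Delta_j$ is the squared distance from $d_{j+1}$ to the range of $Q_j$. If $\Delta_j>0$, then $\sqrt{\Delta_j}=v_{j+1}\tr d_{j+1}=-\alpha_jz_j^{(j)}v_{j+1}\tr Hv_j$, which justifies \eqref{eqrec2}. If $\Delta_j=0$, the range of $Q_j$ is the smallest invariant subspace of $H$ containing $d_1$, which gives the second assertion. The third follows from $d_k=\prod_{i<k}(I-\alpha_iH)d_1$.
\end{proof}

The matrix $T_3$ is the one used for the BB method in \cite{hdl3}. Lemma \ref{lmrec} is a recursive form of the known recovery of Ritz values from moments \cite{gk,zgy}.

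We now describe the method. Let $x_1\in\dom h$. At iteration $k$, choose a \emph{base stepsize} $\tau_k>0$ and compute
\begin{equation}\label{eqtrial}
\bar x_k=\prox_{\tau_kh}(x_k-\tau_kg_k),\qquad d_k=(x_k-\bar x_k)/\tau_k .
\end{equation}
The method stops if $d_k=0$. This happens exactly when $x_k$ is stationary, that is, $0\in g_k+\partial h(x_k)$.

We call iteration $k$ \emph{flat} if $x_k$ and $\bar x_k$ have the same pattern $\sigma$. In that case $d_k\in V_\sigma$ and $d_k=g_k+B\tr\xi$ with $\xi\in\Xi_\sigma$, so $d_k=G_\sigma(x_k)$. A ratio test gives
\[
\alpha_k^{\max}=\sup\{\alpha:\ x_k-\alpha d_k\in C_\sigma\}\in(\tau_k,+\infty].
\]
Since $\Xi_\sigma\subset\Xi_{\sigma(x)}$ for every $x\in C_\sigma$, \eqref{eqopt} shows that
\begin{equation}\label{eqray2}
x_k-\alpha d_k=\prox_{\alpha h}(x_k-\alpha g_k)\qquad\text{for all finite }\alpha\in(0,\alpha_k^{\max}].
\end{equation}

A \emph{streak} is a maximal sequence of consecutive flat iterations with the same pattern $\sigma$. Within a streak, steps $x_{k+1}=x_k-\alpha_kd_k$ satisfy, by \eqref{eqred},
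\[
d_{k+1}=(I-\alpha_kH_\sigma)d_k,\qquad d_k\tr H_\sigma d_k=s_k\tr y_k/\alpha_k^2 .
\]
The last quantity equals $\|d_k\|^2/\alpha_{k+1}^{BB1}$ whenever $s_k\tr y_k\ne0$. We restart the recurrence \eqref{eqrec1}--\eqref{eqrec2} at the beginning of each streak. A flat iteration $k$ is called \emph{ready} if the recurrence has closed on the vectors of its streak up to $d_k$. At a ready iteration, Lemma \ref{lmrec} provides the largest eigenvalue $\theta_k$ of $H_\sigma$ present in $d_k$. For $\theta_k>0$, our new stepsize is
\begin{equation}\label{eqnew}
\alpha_k^{new}=\min\{1/\theta_k,\ \alpha_k^{\max}\},
\end{equation}
and the method is
\begin{equation}\label{eqmethod}
x_{k+1}=x_k-\alpha_kd_k,\qquad
\alpha_k=\begin{cases}\alpha_k^{new},&\text{if iteration $k$ is ready and $\theta_k>0$;}\\ \tau_k,&\text{otherwise.}\end{cases}
\end{equation}
By \eqref{eqray2}, this is exactly the iteration \eqref{eqpg}, and every step with $\alpha_k^{new}$ is spectral. An iteration uses one gradient, one proximal map, two inner products, the product $Bd_k$, and $O(n+m)$ further operations. At most one tridiagonal eigenvalue problem is solved per streak.

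\begin{lemma}\label{lmstay}
Let the base stepsizes be arbitrary, let $\sigma$ be a pattern, and put $n_\sigma=\dim V_\sigma$. If the method \eqref{eqmethod} generates iterates $x_p,\ldots,x_{p+2n_\sigma+1}$ that all have the pattern $\sigma$, then one of the iterations $p,\ldots,p+2n_\sigma$ is ready with $\theta_k\le0$. This cannot happen if $f$ is strongly convex.
\end{lemma}
\begin{proof}
An iteration that is not flat has $x_{k+1}=\bar x_k$ and changes the pattern. Hence the iterations $p,\ldots,p+2n_\sigma$ belong to one streak. The vectors $d_p,\ldots,d_{p+n_\sigma}\in V_\sigma$ are dependent, so these iterations are ready from $p+n_\sigma$ on.

Suppose that $\theta_k>0$ for $p+n_\sigma\le k<p+2n_\sigma$. A step with $\alpha_k^{\max}$ would change the pattern, so each of these $n_\sigma$ steps has $\alpha_k=1/\theta_k$ and removes one eigenvalue from $d_k$. At most $n_\sigma$ eigenvalues are present in a vector of $V_\sigma$. Therefore the method stops no later than iteration $p+2n_\sigma$, a contradiction.

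If $f$ is strongly convex, then $A_\sigma$ is positive definite on $V_\sigma$, because $x_p+z\in C_\sigma$ for all small $z\in V_\sigma$. In that case $\theta_k>0$ at every ready iteration.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmain}
Apply the method \eqref{eqmethod} to problem \eqref{eqpro} from any $x_1\in\dom h$, and let $0<\tau_-\le\tau_+$ with $\tau_+L<1$.
\begin{itemize}
\item[(i)] Suppose that $F$ is bounded below. If $\tau_k\in[\tau_-,\tau_+]$ for all $k$, the method stops at a stationary point after finitely many steps. More generally, it cannot generate an infinite sequence along which $F$ is nonincreasing and $\tau_k\in[\tau_-,\tau_+]$ on arbitrarily long blocks of consecutive iterations.
\item[(ii)] There is $N$, depending only on $A$, $B$, $\omega$, $\tau_-$ and $\tau_+$, such that, if $f$ is strongly convex, the method cannot take $N$ consecutive steps with $\tau_k\in[\tau_-,\tau_+]$. In particular, with such base stepsizes it reaches the minimizer in fewer than $N$ steps, whatever $x_1$, $b$, $c$ and the slopes are.
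\item[(iii)] Suppose that $f$ is strongly convex and that the base stepsizes are arbitrary positive numbers. If all iterates from $x_p$ on have the pattern $\sigma$, the minimizer is reached in at most $2\dim V_\sigma$ further steps. For $m=0$ it is reached in at most $2n$ steps.
\end{itemize}
\end{theorem}
\begin{proof}
Part (iii) follows from Lemma \ref{lmstay}.

Let $\bar\alpha$ be the maximum of $\tau_+$ and the reciprocals of all positive eigenvalues of all the matrices $H_\sigma$. Consider an iteration with $\tau_k\in[\tau_-,\tau_+]$. If $\alpha_k=\tau_k$, the step is short. Otherwise it is spectral, and $\tau_k\le\alpha_k\le\bar\alpha$ because $\theta_k\le L$ and $\alpha_k^{\max}>\tau_k$. Consecutive iterations of this kind therefore form an admissible path. Take $N$ from Theorem \ref{thrun} with $M=2n+2$, maximized over the finitely many choices of which slopes are finite. By Lemma \ref{lmstay}, any $N$ consecutive steps with $\tau_k\in[\tau_-,\tau_+]$ include a ready iteration with $\theta_k\le0$. This is impossible for strongly convex $f$, which proves (ii).

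By Lemma \ref{lmdesc}, the first assertion of (i) follows from the second. Suppose that an infinite sequence as described exists. By the previous paragraph, there is an infinite set $\mathcal K$ of ready iterations with $\theta_k\le0$ and $\alpha_k=\tau_k\in[\tau_-,\tau_+]$. We may assume that they have the same pattern $\sigma$. The values $F(x_k)$ converge, so Lemma \ref{lmdesc} gives $d_k\to0$ along $\mathcal K$.

Let $\phi$ be the quadratic function on the affine hull of $C_\sigma$ that agrees with $F$ on $C_\sigma$. Its gradient at $x_k$, $k\in\mathcal K$, is $d_k$. An affine map has closed range, so $\phi$ has a stationary point $\hat x$. For $k\in\mathcal K$ we then have $d_k=H_\sigma(x_k-\hat x)$ and
\[
F(x_k)-\phi(\hat x)=\tfrac12d_k\tr H_\sigma^\dagger d_k,
\]
where $H_\sigma^\dagger$ is the pseudoinverse. The vector $d_k\ne0$ lies in the range of $H_\sigma$ and $\theta_k\le0$, so all eigenvalues present in it are negative. Thus $F(x_k)-\phi(\hat x)$ is negative and tends to zero along $\mathcal K$. This contradicts the monotonicity of $F$.
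\end{proof}

For $m=0$ and $n=3$, part (iii) gives termination in six steps for every choice of base stepsizes, including the delayed family of \cite{hdl3}; the schedule used there takes eight. The case $m=0$ is in essence known from \cite{fletcher,zgy}. The new content of the theorem lies in parts (i) and (ii).

To illustrate the method on a degenerate problem, minimize $(x^{(1)})^2+x^{(1)}x^{(2)}+(x^{(2)})^2$ subject to $x\ge0$. Both constraints are active at the solution, with zero multipliers. Take $x_1=(65,63)\tr$ and $\tau_k=1/4$. Iteration 3 is ready at $x_3=(73/16,55/16)\tr$ with $\theta_3=3$. The stepsize $\alpha_3=\alpha_3^{\max}=55/183$ gives $x_4=(48/61,0)\tr$, where a new streak begins. Iteration 5 is ready with $\theta_5=2$, and $x_6=0$.

\begin{remark}\label{rmsharp}
The constant $1$ in the condition $\tau_+L<1$ cannot be increased, either in Theorem \ref{thrun} or in Theorem \ref{thmain}(i)--(ii). For $0<\epsilon<1/2$, minimize $\frac12x\tr Ax$ subject to $x^{(2)}\ge0$, where
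\[
A=\begin{pmatrix}1+\epsilon&-\epsilon\\-\epsilon&1\end{pmatrix}\succ0,\qquad L\le1+2\epsilon .
\]
With $\tau_k=1$ and $x_1=(1,0)\tr$, we get $x_2=(-\epsilon,\epsilon)\tr$ and $x_3=2\epsilon^2x_1$. By homogeneity, the pattern changes at every iteration and the method never stops.
\end{remark}

\section{Application to the BB method}\label{secbb}
BB stepsizes are too long to satisfy $\tau_kL<1$, and $L$ is usually unknown. Neither fact is an obstacle. The number $N$ in Theorem \ref{thmain}(ii) does not depend on the starting point, so one block of $N$ short base stepsizes finishes the computation, whatever the preceding steps have done. It is enough to insert sparse blocks of constant base stepsizes in such a way that each small value is tried on arbitrarily long blocks.

For an integer $j\ge1$, let $2^{e(j)}$ be the largest power of two that divides $j$. Given any $\tau>0$, we set
\begin{equation}\label{eqbase}
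\tau_k=\begin{cases}
2^{-e(j)}\tau,&\text{if $j^3\le k<j^3+j$ for some $j\ge1$;}\\
\alpha_k^{BB1},&\text{if there is no such $j$ and $s_{k-1}\tr y_{k-1}>0$;}\\
\tau,&\text{otherwise.}
\end{cases}
\end{equation}
Only $O(k^{2/3})$ of the first $k$ iterations fall under the first case. The resulting method is Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{A BB method for piecewise quadratic optimization}\label{alg}
\begin{algorithmic}
\STATE Choose $x_1\in\dom h$ and $\tau>0$.
\FOR{$k=1,2,\ldots$}
\STATE Compute $\tau_k$ by \eqref{eqbase}, and $\bar x_k$, $d_k$ by \eqref{eqtrial}.
\STATE (Safeguard) While $F(\bar x_k)>F(x_k)$, halve $\tau_k$ and recompute $\bar x_k$ and $d_k$.
\STATE If $d_k=0$, stop.
\STATE Set $\alpha_k=\tau_k$.
\IF{$\sigma(\bar x_k)=\sigma(x_k)$}
\STATE Restart \eqref{eqrec1}--\eqref{eqrec2} if a new streak begins; otherwise advance it, unless it has closed.
\STATE If the recurrence has closed and $\theta_k>0$, set $\alpha_k=\alpha_k^{new}$.
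\ENDIF
\STATE Set $x_{k+1}=x_k-\alpha_kd_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{corollary}
If $F$ is bounded below, Algorithm \ref{alg} stops at a stationary point of \eqref{eqpro} after finitely many iterations. If $f$ is strongly convex, then, with or without the safeguard, it stops at the minimizer within a number of iterations that depends only on $A$, $B$, $\omega$ and $\tau$.
\end{corollary}
\begin{proof}
Choose an integer $e\ge0$ with $2^{-e}\tau L<1$, and put $\tau_-=\tau_+=2^{-e}\tau$. By Lemma \ref{lmdesc}, the safeguard accepts every stepsize with $\tau_kL<1$. Its loop is therefore finite. Moreover, for every odd multiple $j$ of $2^e$, the $j$ iterations starting at $j^3$ use the base stepsize $\tau_+$.

With the safeguard, base steps do not increase $F$. By Lemma \ref{lmdesc}, neither do the steps with $\alpha_k^{new}$. Theorem \ref{thmain}(i) now gives the first assertion. For the second, let $N$ be as in Theorem \ref{thmain}(ii), and let $j$ be the least odd multiple of $2^e$ with $j\ge N$. The algorithm stops before iteration $j^3+j$.
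\end{proof}

The proof uses no property of $\alpha_k^{BB1}$ other than positivity. It can be replaced by the short BB stepsize, or by the adaptive stepsizes of \cite{hdl2,hdl3} whenever they are defined and positive.

\section{Conclusion and discussion}\label{secend}
We have extended quadratic termination of the gradient method from a single unconstrained quadratic to all quadratic programs that are bounded below, and to the piecewise quadratic problems \eqref{eqpro}. The iteration remains \eqref{eqpg}, and only the stepsize is changed. The new stepsize requires earlier stepsizes, BB quotients, norms of reduced gradients, the sign pattern and a ratio test. For strongly convex problems, one bound on the number of steps covers all starting points, linear terms and right-hand sides, degenerate or not. As far as termination is concerned, this answers the question on constrained optimization raised in \cite{hdl3}.

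The results have two limits. First, the number $N$ comes from a compactness argument, is not explicit, and may depend on $A$, $B$ and $\omega$. We do not know whether some stepsize rule admits a bound in terms of $n$ and $m$ alone. Second, we make no claim about performance in floating point arithmetic, where the test $\Delta_j=0$ needs a tolerance and long streaks can make the recurrence ill conditioned. A numerical study of truncated versions of the recurrence remains to be done.

\end{document}
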